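# CTL\* Tableaux with Three Colours Can Need Doubly Exponential Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynolds' tableaux for CTL\* describe a state by its colour, which records the subformulas true along each path from it. It has been proposed to speed them up by abandoning branches whose colours become repetitive. We construct satisfiable formulas with $O(n)$ subformulas whose models all have at most three colours, and whose finished tableaux all have a branch of at least $2^{2^n}$ nodes. A check that counts the occurrences of a colour is therefore complete only with a doubly exponential threshold. Satisfiability also remains 2EXPTIME-complete on a syntactic class of formulas whose models have at most three colours.

Back-to-back repetition behaves differently. Consider tableaux whose labels list the colours exactly. The number of consecutive copies of a block of colours and nominated hues that must be allowed is, in the worst case, linear in the temporal depth of the formula.

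## 1 Introduction

CTL\* [5] is the branching-time logic in which path quantifiers and the connectives of the linear-time logic PLTL may be nested freely. Its satisfiability problem is 2EXPTIME-complete [6, 16]. The standard optimal procedures go through automata, and tableaux have been sought as a more direct alternative.

Reynolds [13, 14] provides such tableaux. They are trees with up-links, organised around two notions. The *hue* of a path records which subformulas it satisfies. The *colour* of a state is the set of hues of the paths starting there. The labels in [13] are whole colours, while the faster tableau of [14] uses sparse approximations to them.

Termination in these systems rests on a very large bound on branch length. Section 9 of [14] proposes to improve on this with a *repetition checker*, which would abandon a branch on the evidence of the colours seen along it. The linear case is encouraging: the later PRUNE rule for PLTL [15] lets a label return only about as many times as there are eventualities.

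It was already known that models of CTL\* formulas can be doubly exponentially large. However, there are also doubly exponentially many colours. This left room for a complete checker under which each colour returns only a few times, so that branches are long only when they pass through many colours.

In this paper we show that there is no such checker. We give formulas $\phi_n$ with two atoms, $O(n)$ subformulas and length $O(n^2)$. In every model of $\phi_n$ there are at most three colours, and the colour of a state is determined by its atoms. Yet every finished tableau, with full or sparse labels, has a branch of at least $2^{2^n}$ nodes. The whole doubly exponential blow-up can thus lie in information that the colour of a state does not carry.

One criterion suggested in [14] is the repeated appearance of the same sequence of colours and hues. For tableaux whose labels list the colours exactly, we determine its threshold up to a constant factor when the copies are adjacent. At temporal depth $d$, it is never necessary to allow $2d+2$ adjacent copies, and it is sometimes necessary to allow $(d-3)/2$.

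Finally, the obstacle is not peculiar to tableaux. Satisfiability is 2EXPTIME-complete even for our three-colour formulas.

Sections 2 and 3 recall the logic and the tableaux. Section 4 shows how to hide a game behind three colours, and Section 5 builds the example. Section 6 treats back-to-back repetition. Complexity and earlier work are discussed in Section 7, before a conclusion.

## 2 Syntax and Semantics

A *structure* $M=(S,R,g)$ has a set $S$ of states, a total relation $R$ on $S$, and a set $g(s)$ of atoms for each state $s$. A *fullpath* is an infinite $R$-sequence $\sigma=\sigma_0\sigma_1\cdots$, and $\sigma_{\ge i}$ is its suffix from $\sigma_i$. A path is *simple* if it repeats no state.

Formulas are built from atoms by $\neg,\wedge,X,U$ and $A$, and are evaluated on fullpaths. The Boolean clauses are as usual, and:

- an atom $p$ holds on $\sigma$ iff $p\in g(\sigma_0)$;
- $X\alpha$ holds on $\sigma$ iff $\alpha$ holds on $\sigma_{\ge1}$;
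- $\alpha\,U\gamma$ holds on $\sigma$ iff $\gamma$ holds on some $\sigma_{\ge i}$ and $\alpha$ holds on $\sigma_{\ge j}$ for all $j<i$;
- $A\alpha$ holds on $\sigma$ iff $\alpha$ holds on every fullpath starting at $\sigma_0$.

We use the usual Boolean abbreviations, together with $F\alpha=\mathbf{true}\,U\alpha$, $G\alpha=\neg F\neg\alpha$ and $E\alpha=\neg A\neg\alpha$. We write $X^j$ for $j$ nested copies of $X$. A PLTL formula is one without $A$. The *temporal depth* of a formula is the nesting depth of $X$ and $U$ in it.

A *model* of $\phi$ is a structure with a fullpath $\sigma$ satisfying $\phi$, in which all states are reachable from $\sigma_0$.

## 3 Hues, Colours and Tableaux

Fix $\phi$. Its closure $\mathbf{cl}\,\phi$ consists of its subformulas and their negations. A subset of the closure is *maximally propositionally consistent* (MPC) if membership in it respects $\neg$ and $\wedge$.

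**Definition (hue, colour).** The *hue* of a fullpath is the set of formulas in $\mathbf{cl}\,\phi$ that hold on it. The *colour* of a state is the set of hues of the fullpaths starting there.

These are called actual hues and colours in [14]. We need no others. The hues in a colour all agree on atoms and on formulas $A\alpha$.

**Definition (predecessor).** For a colour $c$ and an MPC set $b$, let $\mathrm{pre}_c(b)$ be the MPC set $a$ given by the following induction on subformulas.

- Atoms and formulas $A\alpha$ are in $a$ iff they are in the hues of $c$.
- $X\alpha\in a$ iff $\alpha\in b$.
- $\alpha\,U\gamma\in a$ iff $\gamma\in a$, or both $\alpha\in a$ and $\alpha\,U\gamma\in b$.

If $\sigma_0$ has colour $c$ and $\sigma_{\ge1}$ has hue $b$, then $\sigma$ has hue $\mathrm{pre}_c(b)$.

A tableau in [14] is a finite rooted graph. Each node $t$ is labelled by a list $\eta_t(0),\eta_t(1),\dots$ of subsets of $\mathbf{cl}\,\phi$, called *phues*. Entry $i$ may have a successor node $s_t(i)$. We say *finished* for a tableau that is successfully finished and supported in the sense of [14]. Our main lower bound uses only two properties of finished tableaux.

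- **T1.** Each node is reached from the root by exactly one simple path, called its *branch*.
- **T2.** Reading successors as transitions, and taking atoms from the labels, gives a structure $M_T$ in which $\phi$ holds on some fullpath from the root.

T1 is condition H3.3 of [14], and T2 is its soundness lemma. The *colour of a node* is its colour in $M_T$, however sparse its label may be.

**Definition (exact tableau, type).** A finished tableau is *exact* if the label of each node $t$ lists precisely the hues in its colour $c$, and every entry has a successor, with

- **T3.** $\eta_t(i)=\mathrm{pre}_c(\eta_{s_t(i)}(0))$.

The hue $\eta_t(0)$ is the *nominated* hue of $t$, and the pair $(c,\eta_t(0))$ is the *type* of $t$.

T3 is what the support conditions of [14] require of such labels. By T1, every edge of a tableau either extends a branch or is an *up-link* to a node on the branch of its source. Up-links do little to lengthen simple paths.

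**Lemma 1.** *If every branch has at most $D$ nodes, then every simple path has at most $D(D+1)/2$ nodes.*

*Proof.* Cut the path at its up-links into descending segments. An up-link cannot land in the segment that it ends, so it lands on a proper ancestor of the first node of that segment. The segments therefore start at strictly decreasing depths. One that starts at a node with $j$ proper ancestors has at most $D-j$ nodes. Summing over $0\le j<D$ gives the bound. ∎

## 4 Formulas with Three Colours

We use two atoms, $p$ and $q$. The *bit* of a state is 1 if $p$ holds there and 0 otherwise. A state with bit 1 *requests* the next bit: it asks for 1 if $q$ holds and for 0 if not. A transition is *disobedient* if it goes against a request, and *obedient* otherwise. Thus
$$\delta=p\wedge(q\leftrightarrow X\neg p)$$
says that the first transition is disobedient.

**Definition.** For a PLTL formula $\beta$ whose only atom is $p$, put
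$$\Phi(\beta)=AG\big(EXp\wedge EX\neg p\wedge(q\to p)\big)\ \wedge\ AGF(\delta\vee\beta).$$

Only the eventually obedient fullpaths are constrained by $\beta$. The point of the definition is that no subformula can tell which fullpaths these are. Meanwhile the disobedient ones supply every possible sequence of bits.

**Lemma 2.** *In a model of $\Phi(\beta)$, the hue of a fullpath is determined by its bit sequence and by whether $q$ holds at its first state. The colour of a state is determined by the values of $p$ and $q$ there, and at most three colours occur.*

*Proof.* We go through the subformulas.

The truth of $p$, $Xp$, $X\neg p$ and the subformulas of $\beta$ depends only on the bit sequence. The formulas $A\neg Xp$ and $A\neg X\neg p$ are false everywhere.

Let $\chi$ be the conjunction under $AG$. Every fullpath is a suffix of one from the initial state. So $F\neg\chi$ and $F\neg F(\delta\vee\beta)$ are false on every fullpath, while $F(\delta\vee\beta)$ and both conjuncts of $\Phi(\beta)$ are true on every fullpath. The remaining subformulas are Boolean combinations of $q$ and those already listed. This proves the first claim.

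Every state has successors with both bits. Hence every bit sequence that starts with the bit of a state occurs on a fullpath from that state. Its colour therefore depends only on $p$ and $q$, and $q\to p$ leaves three possibilities. ∎

**Definition (bit game).** In the game for $\beta$, Adam and Eve produce an infinite bit sequence starting with 0. Adam chooses the bit after each 0, and Eve chooses the bit after each 1. Eve wins if $\beta$ holds at infinitely many positions.

**Lemma 3.** *$\Phi(\beta)$ is satisfiable iff Eve has a winning strategy in the game for $\beta$.*

*Proof.* Given a model, Eve starts at a state with bit 0 and follows the play through the model, always choosing the requested bit. The resulting fullpath is obedient, so $\beta$ holds on it infinitely often.

Conversely, fix a winning strategy. Take as states the finite bit strings starting with 0. A string $w$ has successors $w0$ and $w1$, and its bit is its last letter.

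Let $v$ be the longest suffix of $w$, if any, that starts with 0 and is a partial play consistent with the strategy. Make $q$ true at $w$ iff $w$ ends in 1, $v$ exists, and the strategy plays 1 after $v$.

Consider a fullpath that is obedient from some point on. If $v$ does not exist at that point, the next bit is 0 and then it does. From then on, each transition just extends $v$ by a letter. So a suffix of the fullpath is a play consistent with the strategy, and $\beta$ holds infinitely often. On every other fullpath $\delta$ holds infinitely often. ∎

## 5 The Example and its Long Branches

In our game Eve must keep pointing out a certain kind of repetition. Every infinite play offers her one or lets her win by default, but Adam can make her wait for a doubly exponential time.

### 5.1 The formula

Fix $n\ge1$ and put $k=3n+8$. The *window* at position $i$ of a bit sequence consists of the bits at $i,\dots,i+k-1$. Windows are ordered lexicographically. A *record* is a window ending in $101$.

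**Definition (catch).** A *catch* is a bit string of length greater than $k$ such that:

- it does not contain $11$;
- its first and last windows are the same record $W$;
- all the records strictly between them are smaller than $W$.

Eve points out a catch by following it with a 1. To express this, we define the formulas below, where $0\le j<k$.
$$
\begin{aligned}
\rho&=X^{k-3}p\wedge\neg X^{k-2}p\wedge X^{k-1}p,\\
\mu&=X^{k-1}p\wedge X^kp,\\
\nu_j&=\neg\mu\;U\,(\mu\wedge X^jp),\\
\mathit{eq}&=\textstyle\bigwedge_{j<k}(X^jp\leftrightarrow\nu_j),\\
\mathit{lt}_k&=\mathbf{false},\\
\mathit{lt}_j&=(\neg X^jp\wedge\nu_j)\vee\big((X^jp\leftrightarrow\nu_j)\wedge\mathit{lt}_{j+1}\big),\\
\mathit{quiet}&=\textstyle\bigwedge_{j<k}\neg(X^jp\wedge X^{j+1}p),\\
\mathit{catch}&=\rho\wedge\mathit{quiet}\wedge\mathit{eq}\wedge X\big((\rho\to\mathit{lt}_0)\,U\mu\big),\\
\beta_n&=G(\neg\rho\wedge\neg\mu)\vee\mathit{catch}.
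\end{aligned}
$$
Put $\phi_n=\Phi(\beta_n)$. It has $O(n)$ distinct subformulas and length $O(n^2)$.

**Lemma 4.** *The formula $\mathit{catch}$ holds at position $i$ iff the bit sequence from $i$ begins with a catch followed by 1.*

*Proof.* Both sides imply that no $11$ begins at positions $i,\dots,i+k-1$, and that some $11$ begins later. Assume this, and let the first such $11$ begin at $j+k-1$, where $j>i$.

Then $j$ is the first position from $i$ at which $\mu$ holds. So at each of the positions $i,\dots,j$, the values of $\nu_0,\dots,\nu_{k-1}$ spell the window at $j$. There $\mathit{eq}$ says that the current window equals the window at $j$, and $\mathit{lt}_0$ says that it is smaller.

Thus $\mathit{catch}$ holds at $i$ iff the bits at $i,\dots,j+k-1$ form a catch. This is the only candidate, since a catch followed by 1 ends where the first $11$ begins. ∎

**Lemma 5.** *$\phi_n$ is satisfiable.*

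*Proof.* We apply Lemma 3. Eve plays 1 exactly when the play so far ends with a catch.

Suppose she plays 1 infinitely often. Each time, $\mathit{catch}$ holds where that catch begins. Different occasions give different positions, because a catch followed by 1 is determined by its starting position. So she wins.

Otherwise $11$ occurs only finitely often. Suppose that records occur infinitely often, and let $W$ be the largest that does. Any two sufficiently late successive occurrences of $W$ delimit a catch. It ends in 1, so Eve is to move and plays 1, which is a contradiction. Hence records also occur only finitely often, and $G(\neg\rho\wedge\neg\mu)$ holds from some point on. ∎

### 5.2 The lower bound

A *data word* is a string
$$00x_0\,00x_1\cdots00x_n\,00101,\qquad x_0,\dots,x_n\in\{0,1\}.$$
There are $N=2^{n+1}$ of them, and each is a record. List them as $B_1<\dots<B_N$ and define the ruler words
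$$Z_1=B_1,\qquad Z_{j+1}=Z_jB_{j+1}Z_j,\qquad Z=Z_N.$$
Then $Z$ has length $L=k(2^N-1)$, begins with 0, and does not contain $11$. In the string $1Z$, the pattern $101$ occurs exactly at the ends of the data words. We draw two conclusions.

- **Z1.** $1Z$ contains no catch. Its records are just its data words, and by induction on $j$ any two copies of a data word in $Z_j$ have a larger one between them.
- **Z2.** Every factor of $Z$ of length $k+2$ contains $101$.

**Lemma 6.** *Every model of $\phi_n$ contains a simple path with at least $2^{N-1}$ states.*

*Proof.* We first show that some obedient path has bit sequence $Z$. Suppose not.

Start at a state with bit 0 and spell $Z$ along obedient transitions for as long as possible. After a 0 both bits are available, and after a 1 the word $Z$ needs a 0. So we get stuck at a state with bit 1 that requests 1. Continue along obedient transitions until a state with bit 0 is reached, if ever, and start spelling $Z$ again from there.

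This produces an obedient fullpath on which $11$ occurs infinitely often. Each of its factors without $11$ is a factor of $1Z$, so by Z1 it contains no catch. Thus $\delta$ and both disjuncts of $\beta_n$ fail at every position. This contradicts $AGF(\delta\vee\beta_n)$.

So let $s_1\cdots s_L$ be an obedient path spelling $Z$. Suppose $s_i=s_j$ with $i<j$. The fullpath $(s_i\cdots s_{j-1})^\omega$ is obedient and has no $11$, so $\delta$ and $\mathit{catch}$ never hold on it. Therefore $G(\neg\rho\wedge\neg\mu)$ holds somewhere on it. By periodicity it contains no $101$ at all. The bits of $s_i\cdots s_j$ are a factor both of this fullpath and of $Z$, so Z2 gives $j-i\le k$.

Now erase the loops. Starting with $s_1$, jump to the last occurrence of the current state and take the next step from there. This gives a simple path, each of whose states accounts for at most $k+1$ of the $L$ positions. It has at least
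$$\frac{k}{k+1}(2^N-1)\ \ge\ 2^{N-1}$$
states. ∎

**Theorem 1.** *For each $n\ge1$, the formula $\phi_n$ is satisfiable and has $O(n)$ subformulas and length $O(n^2)$. Each of its models has at most three colours. Each of its finished tableaux has a branch of at least $2^{2^n}$ nodes, on which some colour occurs at least $2^{2^n}/3$ times.*

*Proof.* Lemmas 2 and 5 give the claims about models. Take a finished tableau whose longest branch has $D$ nodes. By T2 and Lemmas 1 and 6, $D(D+1)\ge2^N$. Hence $D\ge2^{N/2}=2^{2^n}$. By Lemma 2 the nodes have at most three colours. ∎

### 5.3 Consequences for repetition checking

Call a check *complete* if every satisfiable formula has a finished tableau in which it rejects no branch. By Theorem 1, a complete check must sometimes let a colour return doubly exponentially often.

This excludes a direct analogue of PRUNE. Such a rule would require each further return to a colour to achieve a new item from some list. The list would have to be doubly exponentially long. Eventualities are too few, and so are triples of two hues and an eventuality.

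Counting types or short blocks does not help either. An exact tableau for $\phi_n$ has only $2^{O(n)}$ types. So for each fixed $m$, some block of $m$ consecutive types has $2^{2^n-O(nm)}$ disjoint occurrences on one branch.

Theorem 1 concerns the colours of nodes, whereas literal sparse labels can be varied by adding redundant phues. For literal labels with at most $w$ phues each, the same counting gives a label that occurs at least $2^{2^n-O(nw)}$ times on one branch.

## 6 Back-to-Back Repetition

The occurrences just counted are scattered along the branch. If we count only adjacent copies, the threshold falls from doubly exponential to linear.

**Theorem 2.**

*(a) Every satisfiable formula of temporal depth $d\ge1$ has an exact tableau in which no branch contains $2d+2$ adjacent copies of a non-empty block of types.*

*(b) For each $d\ge3$ there is a satisfiable formula of temporal depth $d$, with $O(d)$ subformulas, each of whose exact tableaux has a branch with at least $(d-3)/2$ consecutive nodes of the same type.*

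Part (a) concerns this check used on its own. We do not claim that the same tableau meets the branch bound of [13].

### 6.1 Linearly many copies are needed

We prove (b). Put $m=d-2$ and consider $\Phi(\gamma_m)$, where
$$\gamma_m=G\neg p\vee(F\neg p\wedge p\wedge Xp\wedge\dots\wedge X^mp).$$
It has temporal depth $d$. Eve wins the game by giving every run of 1s length $m+1$, so it is satisfiable.

In an exact tableau, choose at each node the successor for the hue of the following bit sequence:

- $01^\omega$ if the node has bit 0;
- $1^\omega$ if it requests 1;
- $10^\omega$ if it requests 0.

These hues are present by Lemma 2 and its proof. Since $Xp$ is a subformula, T3 shows that the chosen transitions are obedient, and that each 0 is followed by a 1. Following them from the root gives a simple path that then closes a cycle. By T1 this path is a branch.

On the cycle neither $\delta$ nor $G\neg p$ ever holds. So the cycle contains a node with bit 0, and also $m+1$ consecutive nodes $t_0,\dots,t_m$ with bit 1. The nodes $t_0,\dots,t_{m-1}$ all request 1, so the hue chosen at each of them omits $F\neg p$. By T3, the nominated hues of $t_1,\dots,t_{m-1}$ omit it too. Each of them is thus the hue of $1^\omega$ from a state satisfying $q$.

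By Lemma 2, these $m-1$ nodes have the same type. The branch cuts the cycle in one place, so it contains at least $(m-1)/2$ of them consecutively. This proves (b). ∎

### 6.2 Words of types

For (a), fix a model $M$ of $\phi$, and let $\phi$ have temporal depth $d\ge1$. A *type* is now any pair $(c,h)$ with $c$ a colour occurring in $M$ and $h\in c$.

Take an infinite word $(c_0,h_0)(c_1,h_1)\cdots$ of types. Evaluate the closure formulas along it, reading the atoms and the formulas $A\alpha$ from the $c_i$. This gives MPC sets $\tau_0,\tau_1,\dots$, which we call the *true thread*.

A routine induction on subformulas shows that the true thread is the only sequence with the following two properties.

- $\tau_i=\mathrm{pre}_{c_i}(\tau_{i+1})$ for all $i$.
- For each subformula $\alpha\,U\gamma$, infinitely many $\tau_i$ contain $\gamma$ or omit $\alpha\,U\gamma$.

**Definition (winning word).** The word is *winning* if both of the following hold.

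- **W1.** $\tau_i\in c_i$ for almost all $i$.
- **W2.** If $h_i=\mathrm{pre}_{c_i}(h_{i+1})$ for almost all $i$, then $h_i=\tau_i$ for almost all $i$.

Changing a finite prefix does not affect whether a word is winning.

**Definition (profile).** Let $u=(c_1,h_1)\cdots(c_m,h_m)$ be a non-empty finite word. Its *run* from an MPC set $b$ is $a_1\cdots a_m$, where $a_{m+1}=b$ and $a_i=\mathrm{pre}_{c_i}(a_{i+1})$. The *profile* of $u$ records:

- its first and last letters, and its set of two-letter factors;
- for each $b$, the set $a_1$ and the set of triples $(c_i,h_i,a_i)$ in the run from $b$.

We write $u\sim v$ if $u$ and $v$ have the same profile.

There are finitely many profiles, and the profile of $uv$ is determined by those of $u$ and $v$.

**Lemma 7.** *(i) If $u_i\sim v_i$ for all $i$, then $u_0u_1\cdots$ is winning iff $v_0v_1\cdots$ is. (ii) $u^{d+1}\sim u^{d+2}$ for every $u$.*

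*Proof.* (i) By the characterisation of the true thread, the profiles of the factors determine its values at the cuts between them. They therefore determine which triples $(c_i,h_i,\tau_i)$ occur infinitely often. They also determine which two-letter factors do. Conditions W1 and W2 depend on nothing else.

(ii) In a run of $u^{d+2}$, number the copies of $u$ from the right, starting at 1. We claim that the value of a subformula of temporal depth $e$, at a given offset, is the same in all copies numbered above $e$.

We use induction on the subformula. The claim is clear for atoms, formulas $A\alpha$ and Boolean connectives. The value of $X\alpha$ in copy $i$ is a value of $\alpha$ in copy $i$ or $i-1$.

For $\alpha\,U\gamma$ of depth $e$, the values of $\alpha$ and $\gamma$ repeat in the copies numbered $e$ and above. If $\gamma\vee\neg\alpha$ holds at some offset in those copies, the value of $\alpha\,U\gamma$ in copy $i>e$ is decided within copies $i$ and $i-1$. Otherwise its value is constant throughout those copies. This proves the claim.

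So the two leftmost copies carry the same sets, and deleting one leaves the profile unchanged. ∎

Call a word $yz$ a *square* if $y$ and $z$ are non-empty and $y\sim z\sim yz$. By Ramsey's theorem, every sufficiently long word contains a square. By Lemma 7(ii), $u^{2d+2}$ is a square.

Now feed an infinite word onto a stack, one letter at a time. Whenever the stack has the form $xyz$ with $yz$ a square, choose one such factorisation by a fixed rule depending only on the stack, and delete $z$. We call this the *deletion* $(x,y,z)$. It is *good* if $y^\omega$ is winning.

The process follows the pattern of first-cycle games [2]. The next lemma is a tool of a familiar kind about idempotents in finite semigroups (compare [3]), and we claim no novelty for it.

**Lemma 8.** *If all deletions are good, the input word is winning. If none is good, it is not winning.*

*Proof.* Between steps the stack contains no square, so its height is bounded. Hence only finitely many deletions are possible, and some occur infinitely often. Among these choose $(x,y,z)$ with $x$ shortest.

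Take an occurrence of it after which every deletion is one that occurs infinitely often. Cut the remaining input at the later occurrences of $(x,y,z)$, as $v_1v_2\cdots$.

First, $yv_i\sim y$ for all $i$. Every later deletion replaces a square lying above $x$ by an equivalent word. So the part of the stack above $x$ stays equivalent to $y$ followed by the input read since. At the end of each $v_i$ that part is $y$ again. Thus $yv_1\cdots v_i\sim y$ for all $i$, which gives the claim.

Second, $v_iy\sim v_i$. For this we use an invariant. If $s$ is a non-empty suffix of the stack, then the input read from the first letter of $s$ onwards is equivalent to a word ending in $s$.

Pushing a letter preserves the invariant. Consider a deletion $(x',y',z')$ and a suffix $s$ of $x'y'$. The input in question is equivalent to a word ending in $sz'$. If $s$ ends in $y'$, then $sz'\sim s$. Otherwise $y'$ ends in $s$, and we use $sz'\sim sy'$. So deletions preserve the invariant too.

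Apply it to $z$, just before the deletion that ends $v_i$. The first letter of this $z$ was pushed during $v_i$, so $v_i$ is equivalent to a word ending in $z$. Since $zy\sim z$, we get $v_iy\sim v_i$.

By Lemma 7(i), the following words are now all winning or all not winning:
$$yv_1v_2\cdots,\qquad y(v_1y)(v_2y)\cdots=(yv_1)(yv_2)\cdots,\qquad y^\omega.$$
The first has a suffix in common with the input. ∎

### 6.3 Building the tableau

Let $\sigma^0$ be a fullpath of $M$ satisfying $\phi$. Two players extend a word of types, starting with the colour of the first state of $\sigma^0$ and the hue of $\sigma^0$.

When the last type is $(c,h)$, Spoiler names a hue $a\in c$. Builder must append a type $(c',h')$ such that $\mathrm{pre}_c$ maps $c'$ into $c$ and $\mathrm{pre}_c(h')=a$. A legal move always exists, taken from any fullpath of hue $a$ that starts at a state of colour $c$.

**Builder can force a winning word.** She keeps a fullpath $\sigma^i$ of $M$ with hue $h_i$, starting at a state $s_i$ of colour $c_i$. When Spoiler names $a$, she picks a fullpath from $s_i$ with hue $a$, choosing $\sigma^i$ itself if $a=h_i$. She lets $\sigma^{i+1}$ be its suffix after one step.

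The states $s_i$ form a fullpath, and the hues of its suffixes are the true thread. This gives W1. Under the hypothesis of W2, Spoiler eventually always names $h_i$. Then this fullpath eventually coincides with $\sigma^i$, which gives W2.

**Builder wins a finite version of the game.** Stop the play at the first square, and let Builder win if the corresponding deletion is good. This game is finite, so one player has a winning strategy.

Suppose Spoiler had one. He could use it in the infinite game by treating the stack as the position, since a deletion does not change the last type. No deletion would be good. By Lemma 8 the resulting word would not be winning, whatever Builder did. This contradicts the previous step.

**The tableau.** Fix a winning strategy for Builder in the finite game. The nodes are the square-free positions consistent with it. A node ending in $(c,h)$ is labelled by the hues of $c$, with $h$ first.

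The successor for a hue $a$ is the position after Builder's answer to $a$. If that position ends in a square, with deletion $(x,y,z)$, we use an up-link to $xy$ instead. Then T1 and T3 hold. No branch contains a block $u^{2d+2}$, because the nodes are square-free words.

It remains to show that the tableau is exact and finished. A fullpath from the root is the sequence of stacks for its own word of types, and all its deletions are good. By Lemma 8, the word of every fullpath is therefore winning.

Consider a node ending in $(c,h)$. Since $\mathrm{pre}_{c_i}$ maps $c_{i+1}$ into $c_i$, W1 gives $\tau_0\in c$ for every fullpath from this node. Conversely, given $a\in c$, take the successor for $a$ and thereafter always the successor for the nominated hue. By W2 and T3, the true thread of this fullpath has $\tau_0=a$ and $\tau_i=h_i$ for all $i\ge1$.

So the sets $\tau_0$ of the fullpaths from the node are exactly the members of $c$. As $c$ is a colour of $M$, a subformula $A\alpha$ belongs to its hues iff $\alpha$ belongs to all of them. Induction on subformulas now shows that $\tau_0$ is the hue of the fullpath in $M_T$. Thus every label lists the colour of its node.

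The remaining requirements of [14] follow.

- Every entry has a successor, and $\phi$ is in the first entry at the root.
- Every phue is an actual hue at its node. So there are no contradictions and the LG test is passed.
- The maps $\mathrm{pre}_c$ supply the predecessors of phues, and the support conditions are then instances of the semantic clauses.
- Along nominated successors the nominated hues are the true hues, so their eventualities are fulfilled. This is the nominated thread property.

This proves Theorem 2(a). ∎

## 7 Complexity and Comparisons

Having few colours does not help other decision procedures either.

We reduce from realisability on finite traces. An instance is a PLTL formula $\theta$, read over non-empty finite traces with $X\alpha$ false at the last position. Its atoms are inputs $\mathit{in}_1,\dots,\mathit{in}_r$ and outputs $\mathit{out}_1,\dots,\mathit{out}_r$. In each step the environment sets the inputs and the system then sets the outputs.

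The formula is *realisable* if the system can force some finite prefix of the trace to satisfy it. Deciding this is 2EXPTIME-complete [4]. If the system is taken to move first, simply exchange the input and output parts of a step in the coding below.

**Theorem 3.** *Satisfiability of the formulas $\Phi(\beta)$, all of whose models have at most three colours, is 2EXPTIME-complete.*

*Proof.* The upper bound holds for all of CTL\* [6].

For the lower bound, read a play of the bit game as a sequence of *pairs* $0^a1^b$ with $a,b\ge1$. Adam chooses $a$ and Eve chooses $b$.

A *step* consists of $2r+1$ pairs, with $b\le2$ in the first $2r$ and $b\in\{3,4\}$ in the last. It is *final* if its last pair has $b=4$. It makes $\mathit{in}_j$ true iff $a\ge2$ in pair $j$, and $\mathit{out}_j$ true iff $b=2$ in pair $r+j$. A *session* is a sequence of steps of which just the last is final. It codes a finite trace.

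Define
$$
\begin{aligned}
J\alpha&=\neg p\;U\,\big(p\wedge(p\;U\,(\neg p\wedge\alpha))\big),\\
\ell_m&=\neg p\;U\,(p\wedge Xp\wedge\dots\wedge X^{m-1}p\wedge X^m\neg p),\\
\mathit{sep}&=p\wedge Xp\wedge X^2p\wedge X^3\neg p,\\
\mathit{ok}&=X^3\Big(\textstyle\bigwedge_{j<2r}J^j(\ell_1\vee\ell_2)\wedge J^{2r}(\ell_3\vee\ell_4)\Big),\\
\mathit{last}&=X^3J^{2r}\ell_4.
\end{aligned}
$$
At the start of a pair, $J\alpha$ says that $\alpha$ holds at the start of the next pair, and $\ell_m$ says that $b=m$. At a position satisfying $\mathit{sep}$, the formula $\mathit{ok}$ says that a step starts three places later. In that case $\mathit{last}$ says that the step is final, and the next $\mathit{sep}$ position is three places before the following pair.

We represent each step by the $\mathit{sep}$ position before it. Translate $\theta$ by commuting with the Boolean connectives and putting
$$
\begin{aligned}
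\mathit{in}_j^*&=X^3J^{j-1}X\neg p,\\
\mathit{out}_j^*&=X^3J^{r+j-1}\ell_2,\\
(X\alpha)^*&=\neg\mathit{last}\wedge X\big(\neg\mathit{sep}\;U\,(\mathit{sep}\wedge\alpha^*)\big),\\
(\alpha\,U\gamma)^*&=\big(\mathit{sep}\to(\alpha^*\wedge\neg\mathit{last})\big)\;U\,(\mathit{sep}\wedge\gamma^*).
\end{aligned}
$$
By induction, $\alpha^*$ holds at the position representing a step of a session iff $\alpha$ holds at that step of the coded trace. Let
$$\beta'=p\wedge X\Big(\mathit{sep}\wedge\theta^*\wedge\big((\mathit{sep}\to\mathit{ok})\;U\,(\mathit{sep}\wedge\mathit{ok}\wedge\mathit{last})\big)\Big).$$
This says that the sequence begins with $1111$, then a session whose trace satisfies $\theta$, then 0. The formula $\beta=G\neg p\vee\beta'$ can be computed in polynomial time.

Suppose $\theta$ is realisable. Eve takes $b=4$ in the first pair and then plays sessions. In each she follows the system's strategy, making a step final as soon as the trace satisfies $\theta$. Either Adam eventually plays 0 for ever, or $\beta'$ holds infinitely often. So Eve wins.

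Suppose $\theta$ is not realisable. Reachability games are determined, so the environment can prevent every prefix from satisfying $\theta$. Adam always takes $a\le2$. He restarts the environment's strategy after each run of at least four 1s, and follows it while Eve's moves fit the format of a session. Neither $G\neg p$ nor $\beta'$ ever holds, so Eve loses.

By Lemma 3, $\Phi(\beta)$ is satisfiable iff $\theta$ is realisable. ∎

Let $\kappa(\phi)$ be the largest number of colours in a model of $\phi$, and let $|\phi|$ be its length. Whatever the function $f$, no sound deterministic procedure can confirm every satisfiable $\phi$ in time $f(\kappa(\phi))\cdot2^{|\phi|^{O(1)}}$. Running such a procedure with a clock would put the problem of Theorem 3 in EXPTIME, contrary to the time hierarchy theorem.

The closest earlier lower bounds are the hardness theorem of Vardi and Stockmeyer [16] and several results on large models. Lange [11] forces doubly exponential models already in CTL$^+$. Alur and La Torre [1] force doubly exponential distances in games with PLTL objectives, and Finkbeiner and Klein [7] force doubly exponential cycles. These results give large models or long paths, but do not bound the number of colours. The new content of Theorems 1 and 3 is that the doubly exponential bounds survive with three colours.

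Several of our ingredients are standard. Reading a model as a strategy comes from synthesis [12]. Comparing the current address with one at a later marked position is a common device in lower bounds such as [16]. The ruler word is classical; see [9, Proposition 5] for a related use. Lemma 7(ii) is a form of the stuttering principle [10].

Friedmann, Latte and Lange [8] predicted that an efficient repetition check for these tableaux would bring in Büchi determinisation. Our results do not settle that prediction. They do show that the memory needed in addition to the colours can itself be doubly exponential.

## 8 Conclusion

We have shown that a CTL\* tableau may have to repeat a colour doubly exponentially often, and that three colours are enough for the full complexity of satisfiability. A repetition checker that counts returns to a colour must therefore keep a doubly exponential threshold. For exact tableaux, adjacent copies of a block of types can be limited to linearly many, and in general to no fewer.

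One colour is not enough for such examples. If all states have the same colour then they agree on the atoms of the formula, and a single state with a loop is a model. We do not know whether two colours suffice.

Our bounds are stated in the number of subformulas. In terms of the length $\ell$, Theorem 1 gives $2^{2^{\Omega(\sqrt\ell)}}$, and it would be interesting to remove the square root while keeping the number of colours constant.
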